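# Sharp Policy Regret under Networked Interference and Locally Dependent Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment policy learned from a single network is exposed to two kinds of dependence: spillovers travel $r$ hops, and covariates are dependent over $s$ hops. For $r=s=1$, Ma and Tresp (2021) state a regret bound of order $\sqrt{d^2\log|\Pi|/n}$, where $n$ is the number of units, $d$ is the maximal degree and $\Pi$ is the policy class. We determine the best possible bound of this kind. For fixed $r,s\ge1$, finite policy classes and known bounded effects of total influence at most $\Lambda\ge2$, the worst-case minimax regret of choosing a policy from the class has order

$$\min\Big\{1,\sqrt{\min(\Lambda,d^r)\,d^{\,r+s}\log|\Pi|/n}\Big\}.$$

The factor $d^2$ is therefore optimal for spillovers of bounded total influence. Without that restriction the stated bound is false, and the optimal factor is $d^3$. The factor $d^3$ is also needed for Gaussian covariates and, up to logarithms, for majority-threshold spillovers. The general lower bound rests on a representation theorem: on every locally finite graph and for $s\ge1$, each $(2r+s)$-dependent field is a radius-$r$ function of an $s$-dependent field.

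## 1 Introduction

When units are linked by a network, the response of one unit can depend on the treatments of others, so a treatment rule has to be judged by its effect on the whole graph. The contributions of the units to this effect are not independent. Friends tend to have dependent covariates, and nearby units have overlapping neighborhoods.

Ma and Tresp (2021) consider both sources of dependence together. If each extends over one hop, the contributions of units at distance three can be dependent, and a coloring argument leaves an effective sample size of $n/d^3$. They use a hypergraph concentration inequality instead and report the better value $n/d^2$.

We ask when this gain is real and whether it can be increased. It is real, and cannot be increased, when covariates come from independent local factors or spillovers have bounded total influence. In general it is absent. Covariates of non-adjacent sets of units can be exactly independent while order $d^3$ neighborhoods all compute the same random bit from them.

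### 1.1 Related Work

Policy learning without interference is studied by Kitagawa and Tetenov (2018). Viviano (2019) gives degree-dependent regret bounds under interference through graph coloring. Ananth (2026) treats random networks with independent node characteristics, with a lower bound on the empty network that does not test the network terms. Graph-dependent lower bounds are known for effect estimation (Kandiros et al., 2026; Karwa and Airoldi, 2026) and adaptive targeting (Wang et al., 2026). There the difficulty lies in unknown responses. Our lower bounds hold when the response functions are known.

The coloring bound for dependent sums is due to Janson (2004). The hypergraph bound of Wang et al. (2017) rests on a form of the inequality of Finner (1992). Zhang et al. (2019) prove bounded-difference inequalities on dependency graphs in terms of a forest complexity. Our upper bound uses a differential inequality of the kind familiar from Stein's method (Chatterjee, 2007).

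A radius-$r$ function of an $s$-dependent field is $(2r+s)$-dependent (see Holroyd and Liggett, 2016, Lemma 21). For $s=0$ the converse fails (Burton et al., 1993). We have not found the converse for $s\ge1$ in the literature.

Our constructions combine several classical tools: additive secret sharing (Karnin et al., 1983), pairwise touching connected sets (Seymour and Thomas, 1993), and a wiring pattern like that of dragonfly networks (Kim et al., 2008). The majority example also uses products of sinc functions (Ingham, 1934). It is related to work on recovering secrets with simple functions (Bogdanov et al., 2016).

### 1.2 Notations and Previous Approaches

Let $\mathcal G$ be an undirected graph on $n$ nodes with degrees at most $d$, where $d\ge2$. The ball $B_k(i)$ of radius $k$ around $i$ has at most $D_k:=1+d+\dots+d^k\le2d^k$ nodes. A field $\mathbf X=(\mathbf X_v)$ is *$s$-dependent* if $\mathbf X_U$ and $\mathbf X_{U'}$ are independent for all node sets $U,U'$ at distance greater than $s$. We write $[q]=\{1,\dots,q\}$.

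Covariates take values in a space $\chi$, and a policy is a map $\pi:\chi\to[0,1]$. Let $u_i(x,t)$ be the sum $\tau_i+\delta_i$ of the individual and spillover effects on unit $i$, under covariates $x$ and treatments $t$. This effect is evaluated with $i$ treated, so it does not depend on $t_i$. The utility of Ma and Tresp and its empirical version are

$$S(\pi)=\mathbb E\,S_n(\pi),\qquad S_n(\pi)=\frac1n\sum_i\xi_i(\pi),\qquad \xi_i(\pi)=(2\pi(\mathbf X_i)-1)\,u_i\big(\mathbf X,(\pi(\mathbf X_v))_v\big).$$

The regret of $\hat\pi\in\Pi$ is $\mathcal R(\hat\pi)=\max_{\pi\in\Pi}S(\pi)-S(\hat\pi)$. The exposure $G_i$ is the average treatment of the neighbors of $i$.

Ma and Tresp assume bounded effects (BO), independence of the covariates of unlinked units (WI), Lipschitz dependence on the policy (LIP) and accurate effect estimators (ES). Their proof places the covariates on the vertices of a hypergraph and applies the inequality of Wang et al. (2017). That inequality requires mutually independent vertex variables, which (WI) does not provide.

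**Contributions** First, we characterize the local functions of $s$-dependent fields for $s\ge1$ (Section 2). Second, we prove matching regret bounds for bounded effects and finite policy classes, summarized in Table 1. We also give a counterexample to both regret theorems of Ma and Tresp (Section 3). Last, we show that the factor $d^3$ persists for Gaussian covariates and, up to logarithms, for majority spillovers (Section 4).

| Covariates | Bounded effects | $r=s=1$ | Fixed $r,s\ge1$ |
|---|---|---|---|
| independent local factors | arbitrary | $d^2$ | $d^{r+s}$ |
| $s$-dependent | total influence $\le\Lambda$ | $\min(\Lambda,d)\,d^2$ | $\min(\Lambda,d^r)\,d^{r+s}$ |
| $s$-dependent | arbitrary | $d^3$ | $d^{2r+s}$ |

*Table 1: The factor $w$ for which the worst-case minimax regret has order $\min\{1,\sqrt{w\log|\Pi|/n}\}$.*

## 2 Secret-Shared Covariates

In this section we construct covariates whose dependence becomes visible only after aggregation.

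### 2.1 Representation of Locally Dependent Fields

Two node sets *touch* if they intersect or are joined by an edge. In this subsection the graph may be countably infinite, provided that every degree is finite.

**Theorem 1.** *Let $(K_i)$ be a countable family of finite, nonempty, connected node sets. Let $(\xi_i)$ take values in a finite abelian group or in $\mathbb R/\mathbb Z$. Suppose that $\xi_I$ and $\xi_{I'}$ are independent whenever no set indexed by $I$ touches a set indexed by $I'$. Then, on an enlarged probability space, there is a $1$-dependent field $\mathbf X_v=(\sigma_{iv})_{i:\,v\in K_i}$ such that $\xi_i=\sum_{v\in K_i}\sigma_{iv}$ for all $i$.*

*Proof outline.* Split each $\xi_i$ into uniformly random shares. Two sets that do not touch cannot jointly cover a connected set unless one of them covers it alone. Appendix A gives the details.

**Corollary 1.** *Let $r\ge0$ and $s\ge1$. A real-valued field $(\xi_i)$ is $(2r+s)$-dependent if and only if it can be written as $\xi_i=f_i(\mathbf X_{B_r(i)})$ with $\mathbf X$ an $s$-dependent field. On $\mathbb Z$, every stationary $m$-dependent real process, $m\ge1$, is a sliding function of $m$ consecutive terms of a stationary $1$-dependent process.*

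Thus, once covariates may be dependent over even one hop, the neighborhood hypergraph carries no information about the summands beyond their dependency graph. This holds on every network.

### 2.2 A Network with One Effective Sample

Fix integers $r,s,q\ge1$ and $1\le\ell\le q^r$. Let $\Gamma$ be the simple graph on $[\ell]^2$ in which $(c,k)$ is joined to $(c,k\pm1\bmod\ell)$ and to $(k,c)$, with loops deleted. Its degrees are at most three. Its *rows* $\{c\}\times[\ell]$ are connected and touch pairwise.

The network $\mathcal H(q,\ell)$ has nodes $(c,y,z)\in[\ell]\times[q]^r\times[q]^s$. A *cell* consists of all nodes with given $c$ and $z$. Choose distinct $y_1,\dots,y_\ell\in[q]^r$, and call $(c,y_k,z)$ a *holder* of the vertex $(c,k)$ of $\Gamma$. There are two kinds of edges.

1. Two nodes of a cell are joined if their $y$-labels differ in exactly one coordinate.
2. Two distinct holders are joined if they hold equal or adjacent vertices of $\Gamma$ and their $z$-labels differ in at most one coordinate.

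**Lemma 1.** *The network $\mathcal H(q,\ell)$ has $\ell q^{r+s}$ nodes and degrees at most $(r+4s)q$. Each cell has diameter at most $r$ and contains one holder of each vertex in its row. Let $\sigma$ be $1$-dependent on $\Gamma$. If holders of $(c,k)$ receive the covariate $\sigma_{ck}$ and all other nodes receive a constant, then the covariates are $s$-dependent.*

*Proof.* A node has at most $r(q-1)$ edges of the first kind and at most $4(1+s(q-1))\le4sq$ of the second. The statement on cells follows from the first rule. By the second rule, holders of equal or adjacent vertices of $\Gamma$ are within distance $s$. Two node sets at distance greater than $s$ therefore hold subsets of $\Gamma$ that do not touch. ∎

Apply Theorem 1 to the rows of $\Gamma$, with every $\xi_c$ equal to one random secret $Z$. The independence hypothesis is vacuous because the rows touch pairwise. By Lemma 1 we obtain $s$-dependent covariates for which the holders in every cell sum to the same $Z$.

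## 3 Policy Regret on Graph

We work under the following conditions, with $r,s\ge1$ and $\Lambda\ge2$.

**Assumption 1.**

(LOC) *Bounded local effects:* $|u_i|\le1$, and $u_i$ depends only on the pairs $(x_v,t_v)$ with $v\in B_r(i)$.

(DEP) *Local dependence:* $\mathbf X$ is $s$-dependent.

(INF) *Total influence:* $\sum_{v\ne i}c_{iv}\le\Lambda$ for every $i$, where $c_{iv}$ is the supremum of the change in $u_i$ caused by altering only $(x_v,t_v)$.

For $s=1$, (DEP) strengthens the independence of unlinked units from pairs to sets. This makes the lower bounds stronger, and the upper bound uses it.

Condition (INF) is no restriction when $\Lambda\ge2D_r$. An $L$-Lipschitz function of $G_i$ has total influence at most $L$. The linear and quadratic responses simulated by Ma and Tresp have total influence $O(1)$ when $\tau$ is bounded. A threshold function of $G_i$ can have total influence $d$.

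**Theorem 2.** *Under Assumption 1, let $\Pi$ be finite. Let $\hat\pi_n$ maximize an estimated utility $\hat S_n$ satisfying $\max_\pi|\hat S_n(\pi)-S_n(\pi)|\le\rho$. Put $w=\min(\Lambda,D_r)\,D_{r+s}$. Then, with probability at least $1-\gamma$,*

$$\mathcal R(\hat\pi_n)\le2\rho+8\sqrt{\frac{w\log(2|\Pi|/\gamma)}{n}}.$$

*Moreover, $\mathbb E\,\mathcal R(\hat\pi_n)\le2\rho+4\sqrt{w\log|\Pi|/n}$.*

*Proof outline.* Freezing the covariates in $B_{r+s}(i)$ makes the total utility independent of $\xi_i$. On average over $i$, this changes the total by $O(w)$. Appendix B turns this into a sub-Gaussian bound.

For the lower bound, a *design* consists of a graph on $n$ nodes with degrees at most $d$, a covariate space, a class of at most $N$ policies, and effects satisfying (LOC) and (INF). A learner knows the design, observes $\mathbf X$ and returns a possibly random member of $\Pi$. Only the covariate law $P$ is unknown. Define

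$$\mathfrak R=\sup_{\text{designs}}\ \inf_{\text{learners}}\ \sup_{P\text{ satisfying (DEP)}}\mathbb E_P\,\mathcal R(\hat\pi).$$

Let $\mathfrak R_{\rm lat}$ be the same quantity with (DEP) replaced by a stronger condition.

(LAT) *Independent local factors:* there are finitely many independent latent variables, each attached to a node set of diameter at most $s$, and $\mathbf X_v$ is a function of the variables whose sets contain $v$.

**Theorem 3.** *Fix $r,s\ge1$. For all integers $n\ge1$ and $d,N\ge2$, and all $\Lambda\ge2$,*

$$\mathfrak R\asymp\min\Bigg\{1,\sqrt{\frac{\min(\Lambda,d^r)\,d^{\,r+s}\log N}{n}}\Bigg\},\qquad \mathfrak R_{\rm lat}\asymp\min\Bigg\{1,\sqrt{\frac{d^{\,r+s}\log N}{n}}\Bigg\}.$$

*The constants depend only on $r$ and $s$. The lower bounds use deterministic policies and effects that depend only on treatments.*

*Proof outline.* On $\mathcal H(q,\ell)$ we take parity policies and parity spillovers, so that every unit's contribution is the same function of the secret. Each copy of the network then supplies one observation. The full proof is in Appendix C.

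Under (LAT), large influence does not change the rate. Under (DEP), it multiplies the rate by $\sqrt{\min(\Lambda,d^r)}$ until the regret reaches constant order. For $r=1$ and $s=2$, Theorem 3 confirms the factor $d^4$ suggested by Ma and Tresp and shows that it is sharp. Their main case, $r=s=1$, needs correction.

**Corollary 2.** *For each $q\ge3$ there is an instance with $n=q^3$, $d\le5q$ and two policies that satisfies (BO), (WI), (LIP) and (ES) with exact estimators, and on which empirical utility maximization has regret $1$ with probability $1/4$. The same holds under the capacity constraint $p_t=1/2$. For large $q$ this contradicts Theorems 1 and 2 of Ma and Tresp (2021).*

The covariates in this instance are identically distributed, as are the contributions $\xi_i(\pi)$ of each policy. The verification is in Appendix C.

## 4 Examples

Parity is an unusual response, and one might hope that familiar models restore the factor $d^2$. We give two that do not. Both have $r=s=1$, known responses and only two policies.

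### 4.1 Majority Spillovers

**Theorem 4.** *There are absolute constants $c,d_0>0$ such that the following holds for $d\ge d_0$ and $n\ge d^3$. There is a graph on $n$ nodes with degrees at most $d$ on which every unit has either $u_i=0$ or $u_i=\mathbf 1\{G_i>1/2\}$. There are also two policies and two $1$-dependent covariate laws on a three-letter alphabet such that every learner satisfies, under one of the laws,*

$$\mathbb E\,\mathcal R(\hat\pi)\ge\frac{c}{\log d}\sqrt{\frac{d^3}{n}}.$$

*Proof outline.* We share a bit among $a$ integers of size $O(\log a)$. Any $a-1$ of them are exactly independent of the bit, yet the sign of their sum, with a tie-breaker, has constant correlation with it. Writing the integers in unary turns that sign into a majority vote. See Appendix D.

By Theorem 2, this bound is tight up to the factor $\log d$. Both policies treat every unit with a nonzero effect, so here $S$ is also the usual average welfare.

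### 4.2 Gaussian Covariates

The second response resembles one layer of a graph neural network acting on treatment-masked covariates.

**Theorem 5.** *Let $d\ge15$ and $n\ge d^3$. There is a graph on $n$ nodes with degrees at most $d$, whose non-isolated nodes are partitioned into cliques, with the following property. Let a unit in clique $C$ have response $\tanh(\sum_{j\in C}T_j\mathbf X_j)$, let isolated units have response zero, and let the two policies be to treat everyone and to treat no one. There are two $1$-dependent, jointly Gaussian laws of scalar covariates such that every learner has expected regret at least $c\sqrt{d^3/n}$ under one of them, where $c>0$ is absolute.*

The proof is in Appendix E. Spillovers in this example never leave a clique. Edges between cliques only permit covariates to be correlated.

## 5 Conclusion

We determined the worst-case regret for finite policy classes under bounded local interference and locally dependent covariates. With one hop of each, the factor $d^2$ is optimal for independent local factors or bounded total influence. It grows linearly with the total influence until it reaches the coloring bound $d^3$. The lower bounds use specially built networks and covariate laws, and a particular network may allow a better rate. We leave open whether the logarithm in Theorem 4 can be removed, and what the exact rate is for infinite policy classes.

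# Supplementary Materials

## A Representation Theorem

*Proof of Theorem 1.* Given $\xi$, and independently for each $i$, draw $(\sigma_{iv})_{v\in K_i}$ uniformly among the vectors with sum $\xi_i$. Every proper subvector is then uniformly distributed, whatever the value of $\xi$.

Let $U,U'$ be node sets that do not touch. Put $I=\{i:K_i\subseteq U\}$ and $I'=\{i:K_i\subseteq U'\}$. If $i\notin I\cup I'$, then $K_i\not\subseteq U\cup U'$, because $K_i$ is connected. Consider four collections:

1. all shares with $i\in I$;
2. all shares with $i\in I'$;
3. the shares with $i\notin I\cup I'$ and $v\in U$;
4. the shares with $i\notin I\cup I'$ and $v\in U'$.

Conditionally on $\xi$ and the first two collections, the entries of the last two are independent and uniform. The first two are obtained from $\xi_I$ and $\xi_{I'}$ by independent randomizations, and $\xi_I,\xi_{I'}$ are independent by hypothesis. Hence the four collections are mutually independent. Since $\mathbf X_U$ consists of the first and third, and $\mathbf X_{U'}$ of the second and fourth, they are independent. ∎

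*Proof of Corollary 1.* The balls $B_r(i)$ and $B_r(j)$ are at distance greater than $s$ exactly when $\operatorname{dist}(i,j)>2r+s$. This gives the "if" direction.

Conversely, identify $\mathbb R$ with $\mathbb R/\mathbb Z$ by a Borel bijection. Apply Theorem 1 with $K_i=B_r(i)$ in the graph that joins all pairs of nodes within distance $s$.

On $\mathbb Z$, take $K_i=\{i,\dots,i+m-1\}$. Two such sets touch exactly when $|i-j|\le m$. The field $\mathbf X_v=(\sigma_{v-k,v})_{k=0}^{m-1}$ is stationary because the randomization commutes with shifts. ∎

## B Policy Regret Upper Bound

**Lemma 2.** *Let $\mathbf X$ be $s$-dependent and let $\xi_i=f_i(\mathbf X_{B_r(i)})$ with $|f_i|\le1$. Suppose that altering $x_v$ changes $f_i$ by at most $a_{iv}$, and that $\sum_va_{iv}\le A$ for every $i$. Then $W=\sum_i(\xi_i-\mathbb E\xi_i)$ satisfies*

$$\mathbb Ee^{\lambda W}\le\exp(2\lambda^2nAD_{r+s})\qquad(\lambda\in\mathbb R).$$

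*Proof.* Regard $W$ as a function of $\mathbf X$. Let $W_i$ be its value after all covariates in $B_{r+s}(i)$ are replaced by a fixed point of $\chi$. Then $W_i$ is independent of $\xi_i$, and

$$|W-W_i|\le b_i:=\sum_{v\in B_{r+s}(i)}\sum_ja_{jv}.$$

Each $v$ lies in at most $D_{r+s}$ of these balls, so $\sum_ib_i\le nAD_{r+s}$.

Let $\lambda\ge0$. Since $0\le W-(W_i-b_i)\le2b_i$, we have

$$0\le e^{\lambda W}-e^{\lambda(W_i-b_i)}\le2\lambda b_ie^{\lambda W}.$$

Independence and $|\xi_i-\mathbb E\xi_i|\le2$ give

$$\mathbb E\big[(\xi_i-\mathbb E\xi_i)e^{\lambda W}\big]=\mathbb E\big[(\xi_i-\mathbb E\xi_i)(e^{\lambda W}-e^{\lambda(W_i-b_i)})\big]\le4\lambda b_i\,\mathbb Ee^{\lambda W}.$$

Summing over $i$ yields $\frac{d}{d\lambda}\log\mathbb Ee^{\lambda W}\le4\lambda nAD_{r+s}$. Integrate from $0$. For negative $\lambda$, replace each $f_i$ by $-f_i$. ∎

*Proof of Theorem 2.* For $\xi_i(\pi)$ we can take $a_{ii}=2$ and $a_{iv}=c_{iv}\le2$ for $v\ne i$. Their sum is at most $\min(\Lambda+2,2D_r)\le2\min(\Lambda,D_r)$. By Lemma 2, $S_n(\pi)-S(\pi)$ is sub-Gaussian with variance proxy $8w/n$. Therefore

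$$\Pr\Big(\max_\pi|S_n(\pi)-S(\pi)|\ge\epsilon\Big)\le2|\Pi|e^{-n\epsilon^2/(16w)},\qquad \mathbb E\max_\pi\big(S_n(\pi)-S(\pi)\big)\le4\sqrt{\frac{w\log|\Pi|}{n}}.$$

For an optimal policy $\pi^\star$,

$$\mathcal R(\hat\pi_n)\le2\rho+\big(S(\pi^\star)-S_n(\pi^\star)\big)+\max_\pi\big(S_n(\pi)-S(\pi)\big).$$

The middle term has mean zero, and both claims follow. ∎

## C Minimax Policy Regret

Two devices are used in this and the following appendices.

**Tiling.** Given a network on $w\le n$ nodes, take $m=\lfloor n/w\rfloor$ disjoint copies with independent covariates. Add $n-mw$ isolated nodes with constant covariates and zero effects. Then $mw\ge n/2$ and $1/m\ge w/n$.

**Testing.** If two laws have Kullback–Leibler divergence at most $1/2$, Pinsker's inequality bounds their total variation distance by $1/2$. Every test between them then has average error probability at least $1/4$.

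**Lemma 3.** *Let $\nu\ge1$ be an integer and let $w=\ell q^{r+s}\le n$. On the tiling by $\mathcal H(q,\ell)$ there are $2^\nu$ deterministic policies and effects of total influence at most $2\ell$, satisfying (LOC), such that every learner has*

$$\mathbb E\,\mathcal R(\hat\pi)\ge\tfrac1{10}\min\big\{1,\sqrt{\nu w/n}\big\}$$

*under some $s$-dependent law. If $\ell=1$, this law satisfies (LAT).*

*Proof.* **Policies and effects.** Let $\chi=\mathbb F_2^{\nu+1}$, with coordinates $x_0,\dots,x_\nu$. For $\eta\in\mathbb F_2^\nu$ put

$$\psi_\eta(x)=(-1)^{x_0+\sum_{k=1}^\nu\eta_kx_k},\qquad\pi_\eta=(1+\psi_\eta)/2.$$

Let $H(i)$ be the set of holders in the cell of $i$, and put

$$u_i=\prod_{j\in H(i)\setminus\{i\}}(2t_j-1).$$

This satisfies (LOC) by Lemma 1 and has total influence at most $2\ell$.

**Covariates.** Fix $\theta\in\mathbb F_2^\nu$ and $0<\epsilon\le1/2$. In each copy, draw $J$ uniformly from $[\nu]$. Then draw a bit $b$ that equals $\theta_J$ with probability $(1+\epsilon)/2$. Share the secret $Z=(b,e_J)$ as in Section 2.2, where $e_J$ is the $J$th unit vector, and give non-holders the covariate $0$.

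The resulting law $P_\theta$ is $s$-dependent. If $\ell=1$, all holders in a copy receive $Z$ and lie within distance $s$ of each other, so (LAT) holds.

**Regret.** Since $\psi_\eta$ is a character and $\psi_\eta(0)=1$, every node of a copy has

$$\xi_i(\pi_\eta)=\prod_{j\in H(i)\cup\{i\}}\psi_\eta(\mathbf X_j)=\psi_\eta(Z)=(-1)^{b+\eta_J}.\tag{1}$$

The mean of (1) is $\epsilon(1-2|\eta-\theta|/\nu)$, where $|\cdot|$ is Hamming weight. As $mw\ge n/2$,

$$\mathcal R(\pi_\eta)\ge\epsilon\,|\eta-\theta|/\nu.$$

**Information.** We use Assouad's argument. The covariates are obtained from the $m$ secrets by a randomization that does not involve $\theta$. If $\theta$ and $\theta'$ differ in one coordinate, then

$$\mathrm{KL}(P_\theta\|P_{\theta'})\le\frac m\nu\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3m\epsilon^2}{\nu}.$$

Take $\epsilon=\min\{1/2,\sqrt{\nu/(6m)}\}$, so that the divergence is at most $1/2$. For uniformly random $\theta$, each coordinate of the learner's $\hat\eta$ is wrong with probability at least $1/4$. The average regret is thus at least $\epsilon/4$. The claim follows from $1/m\ge w/n$ and $4\sqrt6<10$. ∎

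*Proof of Theorem 3.* **Upper bounds.** Regret never exceeds $2$, so the bound on $\mathfrak R$ follows from Theorem 2 with $\rho=0$.

For $\mathfrak R_{\rm lat}$ we use Lemma 4 of Wang et al. (2017). It states that if $g_1,\dots,g_n$ are functions of independent variables, each variable being used by at most $\omega$ of the functions, then

$$\mathbb E\exp\Big(\sum_ig_i/\omega\Big)\le\prod_i(\mathbb Ee^{g_i})^{1/\omega}.$$

Under (LAT), a latent variable whose set contains $v$ is used by $\xi_i(\pi)$ only if $i\in B_{r+s}(v)$. So we can take $\omega=D_{r+s}$. With $g_i=\lambda\omega(\xi_i-\mathbb E\xi_i)$, Hoeffding's lemma gives $\mathbb Ee^{\lambda W}\le e^{n\omega\lambda^2/2}$. As in Appendix B, the expected regret is at most $\sqrt{2D_{r+s}\log N/n}$.

**Lower bounds.** Put

$$\nu=\lfloor\log_2N\rfloor,\qquad \ell(q)=\min\{\lfloor\Lambda/2\rfloor,q^r\},\qquad w(q)=\ell(q)q^{r+s},\qquad q_0=\max\Big\{1,\Big\lfloor\frac d{r+4s}\Big\rfloor\Big\}.$$

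Since $w(1)=1$, there is a largest $q\le q_0$ with $w(q)\le n$. The network $\mathcal H(q,\ell(q))$ has degrees at most $d$, as it is a single node when $q=1$ and Lemma 1 applies otherwise.

If $q=q_0$, then $w(q)\ge c_{r,s}\min(\Lambda,d^r)d^{r+s}$. Otherwise $w(q)\ge2^{-2r-s}w(q+1)>2^{-2r-s}n$. In both cases Lemma 3 gives the bound on $\mathfrak R$. The same argument with $\ell(q)=1$ gives the bound on $\mathfrak R_{\rm lat}$. ∎

*Proof of Corollary 2.* Use one copy of the construction in Lemma 3, with $r=s=\nu=1$, $\ell=q$ and $\epsilon=1/2$. The two policies have utilities $\pm1/2$. By (1), the worse policy is the unique empirical maximizer with probability $1/4$.

Let $\tau_i$ be the value of $u_i$ when no other unit is treated, and let $\delta_i=u_i-\tau_i$. Then (BO) holds with $M_1=1$ and $M_2=2$. Condition (LIP) holds on $\Pi$ with $L=2$, and on all policies with $L=2q$. Exact estimators satisfy (ES) with arbitrarily small constants.

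Condition (WI) asks for independence of pairs that are non-adjacent or have no common neighbor. Every edge of the network lies in a triangle, so all such pairs are non-adjacent, and (WI) follows from $1$-dependence.

The covering number of $\Pi$ is at most two. Theorem 1 of Ma and Tresp, with its deviation parameter set to $1/4$, would therefore give

$$\frac14\le2\exp\Big(-\frac{q^3}{4608\,(25q^2+1)}\Big),$$

which fails for large $q$.

Every node is a holder, so its covariate is uniform on $\chi$. Both policies thus treat each unit with probability $1/2$. At $p_t=1/2$, the capacity-constrained utilities in Appendix J of Ma and Tresp coincide with $S$ and $S_n$, and their Theorem 2 yields the same false inequality. ∎

## D Majority Spillovers

**Lemma 4.** *For an integer $a\ge2$, put $\kappa=\lceil\log_2(a+1)\rceil+8$ and $R=12\kappa$. There are random signs $Z,\zeta$ and random integers $Q_1,\dots,Q_a\in[-R,R]$ with two properties.*

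1. *$Z$ is uniform and, for each $k\in[a]$, independent of $(\zeta,(Q_j)_{j\ne k})$.*
2. *The sign $M=\operatorname{sgn}(\zeta+2\sum_jQ_j)$ satisfies $\mathbb E[M\mid Z]=\beta Z$ for some $\beta\ge1/14$.*

*Proof.* **A band-limited law.** With $\operatorname{sinc}x=\sin x/x$, put

$$h(y)=\operatorname{sinc}^2(y/4)\,\operatorname{sinc}^{2\kappa}\big(y/(4\kappa)\big),\qquad y\in\mathbb Z.$$

This is the characteristic function of a sum of independent uniform variables, two on $[-\frac14,\frac14]$ and $2\kappa$ on $[-\frac1{4\kappa},\frac1{4\kappa}]$. That sum has a continuous density $g\le2$ supported on $[-1,1]$. Since $h$ is summable, Fourier inversion gives $\sum_yh(y)e^{-iy\omega}=2\pi g(\omega)$ for $|\omega|\le\pi$. In particular, $1\le\sum_yh(y)\le4\pi<13$.

Let $p=h/\sum_yh(y)$. This is a symmetric law with $p(0)\ge1/13$. Its Fourier series $\hat p$ takes values in $[0,1]$ and vanishes for $1\le|\omega|\le\pi$. From

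$$p^{*k}(y)=\frac1{2\pi}\int_{-\pi}^{\pi}\hat p(\omega)^ke^{iy\omega}\,d\omega$$

we see that $p^{*k}$ is largest at $0$ and that $p^{*k}(0)$ is nonincreasing in $k$.

**The shares.** Draw $V_0,\dots,V_a$ independently from $p$ and condition on $\sum_{j=0}^aV_j=0$. Let $\zeta$ be an independent uniform sign, and put $Z=\zeta(-1)^{V_0}$. For $j\ge1$, let $Q_j$ be $V_j$ clipped to $[-R,R]$.

**Secrecy.** Fix $k\in[a]$ and condition on the $V_j$ with $j\notin\{0,k\}$. If they sum to $-t$, the law of $V_0$ is proportional to $p(y)p(t-y)$. For every $t$,

$$\sum_y(-1)^yp(y)p(t-y)=0,$$

because this convolution has Fourier series $\hat p(\omega-\pi)\hat p(\omega)=0$. Thus $(-1)^{V_0}$ is conditionally uniform. This proves property 1, which is unaffected by clipping each share separately.

**Clipping is rare.** For $|y|>R$ we have $p(y)\le16y^{-2}9^{-\kappa}$, so $\sum_{|y|>R}p(y)\le9^{-\kappa}$. Before conditioning, some $|V_j|$ therefore exceeds $R$ with probability at most $(a+1)9^{-\kappa}\le1/2$.

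It follows that the unconditioned sum lies in $[-(a+1)R,(a+1)R]$ with probability at least $1/2$. As $0$ is its most likely value, $p^{*(a+1)}(0)\ge1/(6(a+1)R)$. After conditioning, the probability of any clipping is at most

$$6(a+1)^2R\,9^{-\kappa}\le72\cdot4^{-8}\,\kappa\,(4/9)^\kappa<1/500.$$

**Recovery.** When no share is clipped, $M$ equals $M_0=\operatorname{sgn}(\zeta-2V_0)$. If $V_0=0$, then $M_0=\zeta=Z$. If $V_0\ne0$, then $M_0$ does not depend on $\zeta$, so $ZM_0$ has conditional mean zero. Hence

$$\mathbb E[ZM_0]=\Pr(V_0=0)=p(0)\,\frac{p^{*a}(0)}{p^{*(a+1)}(0)}\ge\frac1{13}.$$

Therefore $\beta:=\mathbb E[ZM]\ge1/13-2/500>1/14$. Negating $\zeta$ and all the $V_j$ preserves their joint law and negates $M$, so $\mathbb EM=0$. Since $Z$ is a uniform sign, $\mathbb E[M\mid Z]=\beta Z$. ∎

*Proof of Theorem 4.* **Network.** Put $q=2Ra+1$, with $R$ as in Lemma 4, and take the largest $a$ for which $3q\le d$. For large $d$ we have $a\ge2$, $a\asymp d/\log d$ and $q\asymp d$.

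Create one *group* for each $(c,z)\in[a]^2$. A group has a clique of $q$ holders, and $q$ *readers* that are adjacent exactly to these holders. The holders are divided into $a$ *bundles* of size $2R$ and one tie-breaker. For distinct groups $(c,z)$ and $(c',z')$, join every node in bundle $c'$ of the first to every node in bundle $c$ of the second.

Each bundle is joined in this way to at most $a$ bundles. So degrees are at most $(q-1)+q+2Ra\le d$. The network has $w=2qa^2\le d^3$ nodes, and $w\asymp d^3/\log^2d$.

**Covariates.** Draw a sign $Z$ with mean $\pm\epsilon$. Given $Z$, each group independently draws $(\zeta,Q_1,\dots,Q_a)$ from the conditional law in Lemma 4. The first $R+Q_k$ nodes of bundle $k$ receive covariate $1$, and the rest receive $0$. The tie-breaker receives $(1+\zeta)/2$. Readers receive the symbol $*$.

To check $1$-dependence, let $U,U'$ be sets that do not touch. Readers have constant covariates and can be ignored. No group's clique meets both sets, so $\mathbf X_U$ and $\mathbf X_{U'}$ are independent given $Z$.

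Call a set *complete* if it meets every bundle of some group. Any two complete sets touch, either within a clique or through a pair of joined bundles. So one of our sets, say $U'$, misses a bundle in every group. By property 1, the conditional law of $\mathbf X_{U'}$ does not depend on $Z$. Hence $\mathbf X_U$ and $\mathbf X_{U'}$ are independent.

**Regret.** Give readers the effect $\mathbf 1\{G_i>1/2\}$ and holders the effect zero. Let $\pi_+$ treat the symbols $\{1,*\}$ and let $\pi_-$ treat $\{0,*\}$. Among the holders of a group, the number of ones minus the number of zeros is $\zeta+2\sum_jQ_j$. Each reader of the group therefore has $\xi_i(\pi_+)-\xi_i(\pi_-)=M$.

Tile $n$ nodes with this network. Under the two laws,

$$S(\pi_+)-S(\pi_-)=\pm\frac{mw}{2n}\,\beta\epsilon,$$

which has absolute value at least $\epsilon/56$. Take $\epsilon=(6m)^{-1/2}$. As in Lemma 3, the divergence between the laws is at most $3m\epsilon^2=1/2$. Under one of them, the expected regret is thus at least $\epsilon/224\ge c\sqrt{w/n}$. ∎

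## E Gaussian Covariates

*Proof of Theorem 5.* Use $\mathcal H(q,q)$ with $r=s=1$ and $q=\lfloor d/5\rfloor\ge3$. Its cells are cliques, and all its nodes are holders.

**Covariates.** On the vertex set of $\Gamma$, let $\Delta$ be the Laplacian of the disjoint row cycles. Let $F$ be the permutation matrix of $(c,k)\mapsto(k,c)$, and put

$$\Sigma=K\Delta+F+q^{-1}I.$$

The kernel of $\Delta$ consists of the vectors with $x_{ck}=y_c$. On this kernel,

$$x^\top\Sigma x=\Big(\sum_cy_c\Big)^2+\sum_cy_c^2,\tag{2}$$

which is positive definite. In the block decomposition along $\ker\Delta$ and its orthogonal complement, only the second diagonal block of $\Sigma$ depends on $K$. Its least eigenvalue tends to infinity with $K$. By the Schur complement criterion, we can fix $K$ so that $\Sigma$ is positive definite.

Draw $\sigma\sim N(\pm(\mu/q)\mathbf 1,\Sigma)$, where $0<\mu\le1/2$. Off-diagonal entries of $\Sigma$ vanish outside the edges of $\Gamma$, so this Gaussian field is $1$-dependent. Lemma 1 turns it into $1$-dependent covariates. By (2), the covariates in each cell sum to an $N(\pm\mu,2)$ variable.

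**Regret.** The effect on unit $i$ in cell $C$ is $u_i=\tanh(x_i+\sum_{j\in C\setminus\{i\}}t_jx_j)$. Therefore

$$\xi_i(\text{all})-\xi_i(\text{none})=\tanh\Big(\sum_{j\in C}\mathbf X_j\Big)+\tanh\mathbf X_i.$$

The means of both terms have the sign of $\pm\mu$. For a standard normal $V$, the function $\mu\mapsto\mathbb E\tanh(\mu+\sqrt2V)$ vanishes at zero and has a positive continuous derivative. So the first mean has absolute value at least $c_1\mu$, for an absolute constant $c_1>0$. After tiling, choosing the wrong policy costs at least $c_1\mu/2$.

**Information.** Since $\Sigma\mathbf 1=(1+1/q)\mathbf 1$, the divergence between the two tiled laws is

$$\frac m2\Big(\frac{2\mu}q\Big)^2\mathbf 1^\top\Sigma^{-1}\mathbf 1\le2m\mu^2.$$

Take $\mu=1/(2\sqrt m)$. Under one of the laws, the expected regret is at least $c_1\mu/8\ge(c_1/16)\sqrt{q^3/n}$, and $q\ge d/10$. ∎
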